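# Iteration complexity of zeroth-order proximal point algorithms at fixed temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Zeroth-Order Proximal Point Algorithm (ZOPPA) converges at every fixed temperature for essentially arbitrary nonconvex objectives. The known proof uses a Łojasiewicz inequality and gives no control that is uniform in the objective, while the descent inequality guarantees only that at most $O(\varepsilon^{-2})$ steps are longer than $\varepsilon$. We determine the true worst case. It is governed by the initial gap $\Delta$ of the soft Moreau envelope, measured in units of the temperature. Let $r=\min\{d,\lfloor 2\Delta\rfloor\}$. For $r\ge2$, at most $C\varepsilon^{-1}\log^{r-2}(1/\varepsilon)$ steps are longer than $\varepsilon$, and $C$ depends only on $\Delta$. No convexity or smoothness is assumed, and the bound is uniform in the dimension. When $2\Delta$ is not an integer, smooth objectives attain it up to powers of $\log\log(1/\varepsilon)$. Thus each additional half unit of gap costs one logarithm. The upper bound also holds for Gaussian mean shift.

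## 1 Introduction

We study the black-box problem

$$\min_{x\in\mathbb R^d}f(x),\tag{P}$$

in which $f$ is accessible only through its values. For a stepsize $\lambda>0$ and a temperature $\delta>0$, the Zeroth-Order Proximal Operator (ZOPO) of Osher, Heaton and Wu Fung [13] is

$$\operatorname{zprox}^\delta_{\lambda,f}(x)=\frac{\mathbb E_{y\sim\mathcal N(x,\lambda\delta I)}[\,y\,e^{-f(y)/\delta}]}{\mathbb E_{y\sim\mathcal N(x,\lambda\delta I)}[e^{-f(y)/\delta}]}.$$

Iterating it gives ZOPPA. Naldi, Labarrière, Molinari and Villa [12] proved that, at fixed $\delta$, the iterates follow a path of finite length and converge to a stationary point of the soft Moreau envelope $f^{\lambda,\delta}$. Apart from continuity and the existence of a minimizer, they assume only that $e^{-f/\delta}$ is integrable.

**The worst case at fixed temperature.** Finite length gives a rate $o(1/k)$ for the smallest gradient of the envelope, but the constants depend on $f$ in an uncontrolled way. The same is true of the Łojasiewicz analyses of mean shift [15] and of gradient descent [9]. The uniform rates available from [12] are $O(1/k)$ when the envelope is convex and $O(1/\sqrt k)$ otherwise. For gradient descent on general smooth functions, the second exponent cannot be improved [3].

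The integrability assumption gives an explicit lower bound on $f^{\lambda,\delta}$, which [12] uses to show that the squared steps are summable. We ask what the distance to this lower bound says about the speed of ZOPPA. It turns out to determine the worst case, because each direction in which the envelope is flat or concave raises its value by at least $\delta/2$.

**Contributions.**

- **A dimension-free nonconvex rate.** Over all objectives with bounded initial gap, ZOPPA attains the convex rate $1/k$ for the gradient of the envelope, up to logarithms. To our knowledge, this is the first uniform bound better than $1/\sqrt k$ for ZOPPA or Gaussian mean shift without convexity.
- **The exact power of the logarithm.** A lower bound shows that the power increases by one each time the gap crosses a half-integer, until the dimension is reached.
- **Length of trajectories.** The finite length proved in [12] is uniformly bounded when the gap is less than $1$. It has no uniform bound for gaps above $3/2$ when $d\ge3$, even for uniformly smooth objectives.

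Section 2 fixes the setting, Section 3 states the results, and Section 4 gives examples. Earlier work is discussed further in Appendix A. The proofs are in Appendices B and C.

## 2 Problem setting and algorithm

We use the standing assumption of [12].

**Assumption 2.1.** The function $f:\mathbb R^d\to\mathbb R$ is continuous, has a minimizer, and satisfies $C_\delta:=\int e^{-f(y)/\delta}dy<\infty$.

The soft Moreau envelope is $f^{\lambda,\delta}(x)=-\delta\log\mathbb E_{y\sim\mathcal N(x,\lambda\delta I)}[e^{-f(y)/\delta}]$.

**Algorithm 1 (ZOPPA).** Given $x^0\in\mathbb R^d$, for $k=0,1,\dots$ set

$$x^{k+1}=\operatorname{zprox}^\delta_{\lambda,f}(x^k)=x^k-\lambda\nabla f^{\lambda,\delta}(x^k).$$

Let $p$ be the Gibbs measure with density $e^{-f/\delta}/C_\delta$. The lower bound on the envelope mentioned above is $\underline f=-\delta\log C_\delta+\frac{d\delta}2\log(2\pi\lambda\delta)$. We define the *initial gap*

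$$\operatorname{gap}(f,x^0):=\frac{f^{\lambda,\delta}(x^0)-\underline f}{\delta}=-\log\mathbb E_{y\sim p}\exp\Big(-\frac{\|y-x^0\|^2}{2\lambda\delta}\Big).$$

We measure steps in units of the sampling radius $\sqrt{\lambda\delta}$, and count the long ones:

$$N_\varepsilon:=\#\{k:\|x^{k+1}-x^k\|\ge\varepsilon\sqrt{\lambda\delta}\}=\#\{k:\|\nabla f^{\lambda,\delta}(x^k)\|\ge\varepsilon\sqrt{\delta/\lambda}\}.$$

The descent inequality of [12] gives $N_\varepsilon\le2\operatorname{gap}(f,x^0)\,\varepsilon^{-2}$.

## 3 Main results

### 3.1 Complexity of ZOPPA

**Theorem 1 (Upper bound).** *For every $\Delta>0$ there are $C>0$ and $\alpha\in(0,1)$, depending only on $\Delta$, with the following property. Let $d,\lambda,\delta$ be arbitrary, let $f$ satisfy Assumption 2.1, and let $\operatorname{gap}(f,x^0)\le\Delta$. Put $r=\min\{d,\lfloor2\Delta\rfloor\}$. Then, for all $\varepsilon\in(0,1/2]$,*

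$$N_\varepsilon\le C\,\Gamma_r(\varepsilon),\qquad \Gamma_r(\varepsilon):=\begin{cases}\log(1/\varepsilon),&r=0,\\ \varepsilon^{-1+\alpha},&r=1,\\ \varepsilon^{-1}\log^{r-2}(1/\varepsilon),&r\ge2.\end{cases}$$

*If $r=0$, then more precisely $\|x^{k+1}-x^k\|\le(2\Delta)^{k+1/2}\sqrt{\lambda\delta}$.*

The proof is in Appendix B. Taking $\varepsilon$ so that $N_\varepsilon\le k$ gives the first part of the next statement. Summing over dyadic $\varepsilon$ gives the second.

**Corollary 1 (Rates).** *In the setting of Theorem 1, for $k\ge2$,*

$$\min_{j\le k}\|\nabla f^{\lambda,\delta}(x^j)\|\le C(\Delta)\sqrt{\frac\delta\lambda}\;\frac{(\log k)^{\max\{r-2,0\}}}{k}.$$

*If $r\le1$, then $\sum_k\|x^{k+1}-x^k\|\le C(\Delta)\sqrt{\lambda\delta}$.*

**Remark 1.** ZOPPA is Gaussian mean shift for the measure $p$. Theorem 1 extends to every probability measure $p$, including empirical ones. To see this, apply it to $p*\mathcal N(0,\tau I)$ with a slightly larger $\Delta$ and with $\varepsilon/2$, and let $\tau\to0$. Any finite number of iterates converge in this limit.

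**Sketch of proof.**

**Step 1 – Separated values.** After normalization, iterates with gradient about $\varepsilon$ have values at least $\varepsilon^2/2$ apart. It suffices to cover the values taken at nearly critical points.

**Step 2 – Few flat directions.** On the initial sublevel set, the Hessian has at most $r$ eigenvalues below a fixed positive number. We reduce the envelope first to a compact family of analytic functions in boundedly many variables, and then locally to functions of $r$ variables.

**Step 3 – No reduced function is constant.** Otherwise there would be a compact $r$-dimensional manifold of local minimizers. By Morse theory in the stepsize, this requires a gap of at least $(r+1)/2$.

**Step 4 – Measuring nearly critical values.** We approximate by polynomials of degree $O(\log(1/\varepsilon))$. Bézout's theorem would give $r-1$ logarithms. Step 3 and the Chern–Levine–Nirenberg inequality remove one of them.

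### 3.2 Sharpness

**Theorem 2 (Lower bound).** *Fix $d\ge r\ge2$, $\Delta>r/2$ and $\lambda,\delta>0$. There are $c,L>0$ such that the following holds for all small $\varepsilon$. There are an $L$-smooth function $f$ satisfying Assumption 2.1, a point $x^0$ with $\operatorname{gap}(f,x^0)\le\Delta$, and an integer*

$$K\ge\frac c\varepsilon\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{r-2},$$

*such that each of the first $K$ steps of ZOPPA has length at least $\varepsilon\sqrt{\lambda\delta}$.*

The proof is in Appendix C. The two theorems combine as follows.

**Corollary 2.** *Suppose $2\Delta\notin\mathbb N$ and $r=\min\{d,\lfloor2\Delta\rfloor\}\ge2$. Over all $(f,x^0)$ with gap at most $\Delta$,*

$$\sup N_\varepsilon=\varepsilon^{-1}\big(\log(1/\varepsilon)\big)^{r-2+o(1)}\qquad(\varepsilon\to0).$$

*For $r=2$ the supremum is $\Theta(1/\varepsilon)$. For $r\ge3$ the lengths of the trajectories have no uniform bound.*

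## 4 Examples

### 4.1 Role of the stepsize $\lambda$

By Jensen's inequality, $2\operatorname{gap}(f,x^0)\le\mathbb E_p\|y-x^0\|^2/(\lambda\delta)$. Suppose $f\in C^1$ is dissipative, meaning $\langle\nabla f(y),y\rangle\ge m\|y\|^2-b$. Integration by parts gives $\mathbb E_p\|y\|^2\le(\delta d+b)/m$. Starting from $x^0=0$, Theorem 1 therefore applies with

$$r\le\lambda_c/\lambda,\qquad\lambda_c:=\frac{\delta d+b}{\delta m}.$$

The number $\lambda_c$ is the convexification threshold of [12, Theorem 4(i)] in the limit of zero radius. Above it, ZOPPA converges linearly. Below it, convexity may be lost, but the rate remains $1/k$ up to at most $\lambda_c/\lambda$ logarithms.

### 4.2 Role of the gap

In both examples $\lambda=\delta=1$.

**Linear convergence ends at gap $1/2$.** Let $p$ be the equal mixture of the two laws $\mathcal N(\pm\sqrt{1+\tau}\,e_1,\tau I)$. On the first axis, in the variable $s=x_1/\sqrt{1+\tau}$, ZOPPA is the map

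$$s\mapsto s-\frac{s-\tanh s}{1+\tau}.$$

For $s_0>0$ its steps are of order $k^{-3/2}$, so $N_\varepsilon\asymp\varepsilon^{-2/3}$. The gap is $\frac12+\frac d2\log(1+\tau)+O(s_0^4)$, which can be arbitrarily close to $1/2$.

**The constant must grow with the gap.** Let $d=1$, $\varepsilon\le1/2$, $f(y)=2\varepsilon|y|$ and $x^0=2+1/\varepsilon$. For $x\ge2$, the weighted Gaussian measure defining ZOPO gives mass less than $1/4$ to $\{y<0\}$. So the step is to the left and has length in $[\varepsilon,2\varepsilon]$. Hence $N_\varepsilon\ge\varepsilon^{-2}/2$, while the gap is at most $\log(1/\varepsilon)+5$. The constant in Theorem 1 is therefore at least of order $e^\Delta$.

## 5 Conclusion

At fixed temperature, the initial gap determines the worst-case speed of ZOPPA. Convergence is linear below gap $1/2$. When $d\ge2$, the complexity is $1/\varepsilon$ for gaps between $1$ and $3/2$, and each further half unit adds a logarithm until the dimension is reached.

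The constant in Theorem 1 comes from compactness and is not explicit. We have not determined the powers of $\log\log(1/\varepsilon)$, the behavior at half-integer gaps, or the best $\alpha$. All statements concern the exact operator rather than its Monte Carlo estimate.

## A Preliminaries

**Notation.** We write $|\cdot|$ for Euclidean and Hermitian norms and for Lebesgue measure. The open complex polydisc of radius $t$ about $0$ is $\mathbb D(t)$. A holomorphic function is *real* if it takes real values at real points. Constants $c,C$ may change from line to line.

We rescale space so that $\lambda\delta=1$, and set

$$\Psi_t(x)=-\log\int e^{-|x-y|^2/(2t)}dp(y)>0,\qquad\Psi=\Psi_1.$$

Each $\Psi_t$ is smooth and coercive. The gap is $\Psi(x^0)$, and ZOPPA reads $x^{k+1}=x^k-\nabla\Psi(x^k)$.

Let $\mu_{t,x}$ be the probability measure proportional to $e^{-|x-y|^2/(2t)}dp(y)$, and let $\Sigma_t(x)$ be its covariance. Differentiation gives

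$$\nabla^2\Psi_t=\frac1t\Big(I-\frac{\Sigma_t}t\Big).\tag{1}$$

In particular $\nabla^2\Psi\preceq I$, so

$$\Psi(x-s\nabla\Psi(x))\le\Psi(x)-\tfrac s2|\nabla\Psi(x)|^2\qquad(0\le s\le1).\tag{2}$$

Thus the whole polygonal path through the iterates lies in $\{\Psi\le\Psi(x^0)\}$.

### A.1 Some known results

Mean shift goes back to [6]. Its convergence is linear near a nondegenerate mode [2], and [15] gives rates in terms of the Łojasiewicz exponent of a given density.

Several ideas below are borrowed.

- Lemma 1(i) is a known inequality for Gaussian mixtures [8, 14].
- Deducing vanishing homology from an index bound is the method of Andreotti and Frankel [1].
- Polynomial approximation of nearly critical values is due to Yomdin [16]. Following the points of least gradient on level sets is the method of D'Acunto and Kurdyka [4].
- The valley in Appendix C adapts Nesterov's Chebyshev–Rosenbrock function [7].

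Besides basic Morse theory [10] and Bézout's theorem, we use two published results.

**Components [11].** A subset of $\mathbb R^r$ defined by two non-strict polynomial inequalities of degree at most $n$ has at most $C_rn^r$ connected components.

**Chern–Levine–Nirenberg inequality [5, Chapter III, §3].** Let $V,u_1,\dots,u_q$ be plurisubharmonic on $\mathbb D(3)\subset\mathbb C^q$, with the $u_l$ bounded. Then

$$\int_{\overline{\mathbb D}(1)}|V|\,dd^cu_1\wedge\dots\wedge dd^cu_q\le C_q\|V\|_{L^1(\mathbb D(2))}\prod_l\|u_l\|_\infty.\tag{3}$$

We normalize $dd^c$ so that $dd^c\log|\zeta|$ is the unit mass at $0\in\mathbb C$.

### A.2 Sublevel sets of the envelope

**Lemma 1.** *(i) We have $\operatorname{tr}\Sigma_t(x)/t\le2\Psi_t(x)$.*

*(ii) There is $R=R(\Delta)>1+2\sqrt{\Delta+1}$ such that every connected subset of $\{\Psi\le\Delta+1\}$ has diameter at most $R$.*

*Proof.* (i) By Jensen's inequality,

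$$\Psi_t(x)=\log\mathbb E_{\mu_{t,x}}e^{|y-x|^2/(2t)}\ge\frac{\mathbb E_{\mu_{t,x}}|y-x|^2}{2t}\ge\frac{\operatorname{tr}\Sigma_t(x)}{2t}.$$

(ii) Define $R_0$ by $e^{-R_0^2/2}=e^{-\Delta-1}/2$. If $\Psi(x)\le\Delta+1$, then $p(B(x,R_0))\ge e^{-\Delta-1}/2$. A connected set of diameter greater than $R$ contains points at distances $0,3R_0,6R_0,\dots$ from one of its points, up to distance $R$. The balls of radius $R_0$ about these points are disjoint, so there are at most $2e^{\Delta+1}$ of them. Hence $R=6R_0e^{\Delta+1}$ works. ∎

**Lemma 2.** *Let $c>0$ be a regular value of $\Psi$, and let $r\ge1$ satisfy $r\ge\min\{d,\lfloor2c\rfloor\}$. Then $H_r(\{\Psi\le c\};\mathbb Z_2)=0$.*

*Proof.* For fixed $x$, the function $t\mapsto\Psi_t(x)$ has negative derivative and decreases from $+\infty$ to $0$. So the equation $\Psi_{\vartheta(x)}(x)=c$ defines a smooth function $\vartheta$. Its sublevel sets $X_t=\{\vartheta\le t\}=\{\Psi_t\le c\}$ are compact and exhaust $\mathbb R^d$. Moreover, $1$ is a regular value of $\vartheta$.

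At a critical point of $\vartheta$, with $t=\vartheta(x)$, we have $\nabla^2\vartheta=\nabla^2\Psi_t/|\partial_t\Psi_t|$. By (1) and Lemma 1(i), this matrix has at most $r$ nonpositive eigenvalues.

Let $t>1$ be a regular value of $\vartheta$. A $C^2$-small perturbation supported in $\{1<\vartheta<t\}$ makes $\vartheta$ a Morse function there, with all indices at most $r$. Up to homotopy, $X_t$ is thus obtained from $X_1$ by attaching cells of dimension at most $r$. Consequently $H_r(X_1)\to H_r(X_t)$ is injective. Every $r$-cycle bounds in $\mathbb R^d$, and hence in $X_t$ for large $t$. So $H_r(X_1)=0$. ∎

## B Upper bound: proof of Theorem 1

Suppose first that $r=0$. The Jacobian of ZOPO is $\Sigma_1$, whose norm is at most $2\Delta<1$ along the polygonal path, by Lemma 1(i). The first step has length at most $\sqrt{2\Delta}$, by (2). This proves the case $r=0$.

From now on, fix $\Delta$ and one of the finitely many possible values $r\ge1$. Translate so that $x^0=0$. We consider all pairs $(d,p)$ with $\Psi(0)\le\Delta$ and $\min\{d,\lfloor2\Delta\rfloor\}=r$. Fix $\Delta_1\in(\Delta,\Delta+1)$ with $\lfloor2\Delta_1\rfloor=\lfloor2\Delta\rfloor$.

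### B.1 Reduction to boundedly many variables

**Lemma 3.** *There are $d_0,\kappa,\gamma,C>0$, depending only on $\Delta$, with the following property. For every pair $(d,p)$ there is a splitting $\mathbb R^d=E\oplus E^\perp$ with $r\le\dim E\le d_0$. Let $\mathcal B=\{a\in E:|a|\le2R+1\}$, and let $\Omega$ be its open complex $\kappa$-neighborhood. There is a real holomorphic map $h$ from $\Omega$ to the complexification of $E^\perp$, with $|h|\le1$, such that $G(a):=\Psi(a,h(a))$ satisfies:*

*(i) $G$ is holomorphic on $\Omega$ and $|G|\le C$.*

*(ii) For real $a\in\mathcal B$ and $|b|\le R$,*

$$G(a)+\tfrac14|b-h(a)|^2\le\Psi(a,b)\le G(a)+|\nabla\Psi(a,b)|^2,\qquad|\nabla G(a)|\le C|\nabla\Psi(a,b)|.$$

*(iii) If $a\in\mathcal B$ and $G(a)\le\Delta_1$, then $\nabla^2G(a)\succeq\gamma I$ on a subspace of codimension at most $r$.*

*Proof.* Put $\Lambda(z)=\int e^{z\cdot y-|y|^2/2}dp(y)$, with the bilinear product on $\mathbb C^d$. Then $\Psi(z)=z\cdot z/2-\log\Lambda(z)$. For $|z|\le3R+3$, the function $\Lambda$ and its first two derivatives are bounded in operator norm by a constant depending only on $R$.

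For real $x$ with $|x|\le3R+2$, convexity of $\log\Lambda$ gives

$$\Lambda(x)\ge\Lambda(0)e^{-x\cdot\nabla\Psi(0)}\ge c,$$

because $\Lambda(0)\ge e^{-\Delta}$ and $|\nabla\Psi(0)|\le\sqrt{2\Delta}$. So, for some $\kappa\in(0,1/2)$, we have $\operatorname{Re}\Lambda\ge c/2$ on the complex $2\kappa$-neighborhood $\Omega'$ of this real ball.

The matrix $Q=\int yy^\top e^{-|y|^2/4}dp(y)$ has trace at most $2$. Let $E$ be spanned by its top $\min\{d,d_0\}$ eigenvectors. Then $Q\preceq(2/d_0)I$ on $E^\perp$. For complex unit vectors $v\perp E$ and $w$, the Cauchy–Schwarz inequality gives, on $\Omega'$,

$$|\partial_v\Lambda|+|\partial_w\partial_v\Lambda|\le C\Big(\int|v\cdot y|^2e^{-|y|^2/4}dp\Big)^{1/2}\le\frac C{\sqrt{d_0}}.$$

Choose $d_0\ge2\Delta$ so large that $|\nabla_b\log\Lambda|\le\kappa/2$ and $\|\nabla^2_{bb}\log\Lambda\|\le1/2$ on $\Omega'$.

For $a\in\Omega$, the map $b\mapsto\nabla_b\log\Lambda(a,b)$ is a contraction of the complex ball $|b|\le\kappa$. Its fixed point $h(a)$ is real holomorphic in $a$ and satisfies $\nabla_b\Psi(a,h(a))=0$. This proves (i).

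For real $a\in\mathcal B$, the function $\Psi(a,\cdot)$ is $\frac12$-strongly convex on $|b|\le R$. This gives the two-sided bound in (ii), and also $|b-h(a)|\le2|\nabla_b\Psi(a,b)|$. The gradient bound follows from $\nabla G(a)=\nabla_a\Psi(a,h(a))$ and the bound on $\nabla^2\Psi$.

Part (iii) is trivial if $r=d$. Otherwise $r=\lfloor2\Delta_1\rfloor$. By (1) and Lemma 1(i), all but at most $r$ eigenvalues of $\nabla^2\Psi(a,h(a))$ are at least $\gamma:=1-2\Delta_1/(r+1)>0$. Finally, $\nabla^2G[v,v]=\nabla^2\Psi[\tilde v,\tilde v]$, where $\tilde v=(v,Dh(a)v)$ satisfies $|\tilde v|\ge|v|$. ∎

We treat the finitely many values of $\dim E$ separately, and identify $E$ with a fixed Euclidean space. Let $\mathcal K$ be the closure of the family of all these functions $G$ under locally uniform convergence on $\Omega$. By Montel's theorem, $\mathcal K$ is compact.

### B.2 Reduction to a nonconstant function of $r$ variables

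Let $G\in\mathcal K$, and let $z$ be a critical point in the interior of $\mathcal B$ with $G(z)\le\Delta$. Passing to the limit in Lemma 3(iii), we find a subspace of codimension exactly $r$ on which $\nabla^2G(z)$ is positive definite. Write $a=z+(w,v)$, with $v$ in this subspace and $w\in\mathbb R^r$ orthogonal to it.

By the implicit function theorem, for every $\tilde G\in\mathcal K$ close to $G$, the equation $\nabla_v\tilde G=0$ defines a real holomorphic map $v=\tilde\chi(w)$ on a fixed complex ball about $0$. The *reduced function* $\tilde g(w)=\tilde G(z+(w,\tilde\chi(w)))$ depends continuously on $\tilde G$. As in Lemma 3(ii), strong convexity in $v$ gives, on a fixed real neighborhood $O_z$ of $z$,

$$\tilde g(w)+c|v-\tilde\chi(w)|^2\le\tilde G(a)\le\tilde g(w)+C|\nabla\tilde G(a)|^2,\qquad|\nabla\tilde g(w)|\le C|\nabla\tilde G(a)|.\tag{4}$$

We write $g_z$ and $\chi_z$ for the objects attached to $G$ itself.

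**Lemma 4.** *If $|z|\le R$, then $g_z$ is not constant.*

*Proof.* Put $c_0=G(z)$. Call a critical point $z'$ in the interior of $\mathcal B$ *flat* if $G(z')=c_0$ and $g_{z'}$ is constant. Suppose that $z$ is flat.

Near any critical point $z'$ of value $c_0$, the critical set lies in the $r$-dimensional graph of $\chi_{z'}$, where it is given by $\nabla g_{z'}=0$. If $z'$ is flat, the critical set is locally the whole graph. Conversely, if the critical set contains an $r$-dimensional submanifold inside $O_{z'}$, then $g_{z'}$ is constant by analyticity. Hence the flat points form an $r$-dimensional submanifold without boundary, which is closed in the interior of $\mathcal B$. Let $\mathcal M$ be its component containing $z$.

Choose $G_n\to G$, where $G_n$ comes from $\Psi_n$ and $h_n$ as in Lemma 3. For large $n$, the graph of $h_n$ over $\mathcal M$ is a connected subset of $\{\Psi_n\le\Delta+1\}$. By Lemma 1(ii), $\mathcal M\subset\{|a|\le2R\}$. Thus $\mathcal M$ is compact, and $H_r(\mathcal M;\mathbb Z_2)\ne0$. If $\dim E=r$, this is already impossible, since $\mathcal M$ would be open and compact in $E$.

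Otherwise, (4) shows that $G>c_0$ near $\mathcal M$ and off $\mathcal M$. Choose a compact tubular neighborhood $\mathcal T\subset\mathcal B$ of $\mathcal M$ and $\beta>0$ such that

$$G\ge c_0+3\beta\ \text{ on }\partial\mathcal T,\qquad c_0+2\beta\le\Delta_1.$$

Fix $n$ with $|G_n-G|\le\beta$ on $\mathcal B$, and a regular value $c\in(c_0+\beta,c_0+2\beta)$ of $\Psi_n$. Put

$$X=\{(a,b):a\in\mathcal T,\ |b|\le R,\ \Psi_n(a,b)\le c\}.$$

By Lemma 3(ii), $\Psi_n>c$ when $a\in\partial\mathcal T$. The same holds when $|b|=R$, because $(R-1)^2/4>\Delta+1$. So $X$ is open and closed in $\{\Psi_n\le c\}$, and Lemma 2 gives $H_r(X;\mathbb Z_2)=0$.

However, the identity of $\mathcal M$ factors through $X$. Indeed, send $a$ to $(a,h_n(a))$, project to $\mathcal T$, and retract to $\mathcal M$. This contradicts $H_r(\mathcal M;\mathbb Z_2)\ne0$. ∎

### B.3 Nearly critical values

**Lemma 5.** *Let $g_0$ be nonconstant and real holomorphic on a complex ball $\omega$ about $0\in\mathbb C^r$. There are a real neighborhood $B$ of $0$ and constants $\beta,C>0$, $\alpha\in(0,1)$ with the following property. If $g$ is real holomorphic with $\sup_\omega|g-g_0|\le\beta$, and $\varepsilon\in(0,1/2]$, then*

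$$g(\{w\in B:|\nabla g(w)|\le\varepsilon\})$$

*can be covered by $C\,\Gamma_r(\varepsilon)$ intervals of length $\varepsilon^2$.*

*Proof.* It suffices to treat small $\varepsilon$. Replacing $\varepsilon$ by a constant multiple affects only $C$.

**The case $r=1$.** For some $j\ge0$ we have $|g^{(j+1)}|\ge c$ on a fixed interval $B$, for all $g$ close to $g_0$. If $j=0$, the set is empty. Otherwise, by Rolle's theorem, $\{|g'|\le\varepsilon\}$ consists of at most $2j+1$ intervals. On one of length $\ell$, the $j$-th finite difference of $g'$ gives $c(\ell/j)^j\le2^j\varepsilon$. Its image therefore has length at most $C\varepsilon^{1+1/j}$, as required.

Now let $r\ge2$.

**Step 1 – Polynomial approximation.** Rotate so that $g_0$ is nonconstant on each coordinate axis. Then dilate so that $\overline{\mathbb D}(16)\subset\omega$ and $\nabla g_0(e_l)\ne0$ for all $l$. For suitable $\rho\in(0,1/4)$, $\beta$ and $c$, we have $|\nabla g(e_l+te_i)|\ge2c$ whenever $l\ne i$ and $|t|\le4\rho$. Let $B$ be the real ball of radius $\rho$.

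Let $P$ be the Taylor polynomial of $g$ of degree $n=\lceil C\log(1/\varepsilon)\rceil$. By Cauchy's estimates, on $\mathbb D(5)$ the $C^2$ norm of $P$ is bounded and $\|P-g\|_{C^1}\le\varepsilon^2$. In particular,

$$|\nabla P(e_l+te_i)|\ge c\qquad(l\ne i,\ |t|\le4\rho).\tag{5}$$

Put $S=\{x\in\mathbb R^r:|x|\le\rho,\ |\nabla P|\le2\varepsilon\}$. The values to be covered lie within $\varepsilon^2$ of $P(S)$. By the bound on components, $P(S)$ is a union of $O(n^r)=O(1/\varepsilon)$ intervals. So it suffices to prove

$$|P(S)|\le C\varepsilon n^{r-2}.\tag{6}$$

**Step 2 – Selecting points on level sets.** Let $J=[-\rho/\sqrt r,\rho/\sqrt r]$. For $s\in J^r$ and a regular value $v\in P(S)$, minimize

$$|\nabla P(x)|^2+\varepsilon^2\rho^{-2}|x-s|^2$$

over $\{P=v\}$. The minimum is at most $8\varepsilon^2$. Thus a minimizer $x$ satisfies $|x|\le4\rho$ and $|\nabla P(x)|\le3\varepsilon$. The Lagrange condition says that $\Xi(x)-s$ is parallel to $\nabla P(x)$, where

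$$\Xi(x)=x+\rho^2\varepsilon^{-2}\nabla^2P(x)\nabla P(x).$$

Choose $j$ maximizing $|\partial_jP(x)|$, and put $D=\partial_jP$. The condition becomes

$$s_l=\Phi_l(x):=\frac{F_l(x)}{D(x)},\qquad F_l=\Xi_lD-(\Xi_j-s_j)\partial_lP\qquad(l\ne j).$$

The map $\Phi=(\Phi_l)_{l\ne j}$ depends only on $j$ and $s_j$. Each $F_l$ has degree at most $3n$ and is bounded by $C\varepsilon^{-2}$ on $\mathbb D(5)$.

Let $A_{j,s_j}$ be the set of real $x$ satisfying

$$|x|\le4\rho,\qquad|\nabla P|\le3\varepsilon,\qquad|D|=\max_l|\partial_lP|>0,\qquad\Phi(x)\in J^{r-1}.$$

We have shown that almost every $(v,s)\in P(S)\times J^r$ satisfies $(v,(s_l)_{l\ne j})\in(P,\Phi)(A_{j,s_j})$ for some $j$.

Let $\mathcal J_i$ be the Jacobian determinant of $\Phi$ in the variables other than $x_i$. Apply the area formula to $(P,\Phi)$, and expand its Jacobian determinant along the first row. This gives

$$|P(S)|\,|J|^r\le\sum_{i,j}\int_Jds_j\int_{-4\rho}^{4\rho}dt\int_{A_{j,s_j}\cap\{x_i=t\}}|D|\,|\mathcal J_i|.\tag{7}$$

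We fix $i,j,s_j,t$ and bound the inner integral by $C\varepsilon n^{r-2}$.

On the part where $|D|\le\varepsilon^2$, we use Bézout's theorem. On the slice $x_i=t$, the system $F_l=s_lD$, $l\ne j$, has at most $(3n)^{r-1}$ nonsingular solutions. By the area formula, this part contributes at most $C\varepsilon^2n^{r-1}\le C\varepsilon n^{r-2}$.

**Step 3 – The part where $|D|>\varepsilon^2$.** Work on the complex slice $\{x_i=t\}\cong\mathbb C^{r-1}$, and put

$$u_l=\max\Big\{\int_J\log|F_l-\sigma D|\,d\sigma,\ -C_0n\Big\}\qquad(l\ne j).$$

These functions are plurisubharmonic, and $|u_l|\le Cn$ on $\mathbb D(3)$.

The function $\psi(\zeta)=\int_J\log|\zeta-\sigma|\,d\sigma$ is continuous and bounded below on $\mathbb C$, and $dd^c\psi$ is Lebesgue measure on $J$. For $C_0$ large, we therefore have

$$u_l=|J|\log|D|+\psi\circ\Phi_l\qquad\text{wherever }|D|>\varepsilon^2.$$

The first term is pluriharmonic there. Near a real point of this region with $\mathcal J_i\ne0$, the map $\Phi$ is a real biholomorphism. So, near such a point, the measure $\mathfrak m=\bigwedge_{l\ne j}dd^cu_l$ is the pullback of Lebesgue measure on $J^{r-1}$. That is, it has density $|\mathcal J_i|$ on the real points of $\Phi^{-1}(J^{r-1})$. Consequently,

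$$\int_{A_{j,s_j}\cap\{x_i=t,\ |D|>\varepsilon^2\}}|\mathcal J_i|\le\mathfrak m\big(\overline{\mathbb D}(1)\cap\{|\nabla P|\le3\varepsilon\}\big).\tag{8}$$

Let $C_1\ge1$ bound $|\nabla P|$ on $\mathbb D(5)$. The function $V=\log(|\nabla P|/C_1)$ is plurisubharmonic and nonpositive on the slice. Apply the sub-mean inequality on the polydisc of radius $3$ centered at one of the points in (5). This polydisc contains $\mathbb D(2)$, so $\|V\|_{L^1(\mathbb D(2))}\le C$.

By (3), $\int_{\overline{\mathbb D}(1)}|V|\,d\mathfrak m\le Cn^{r-1}$. On the set in (8) we have $|V|\ge\log(1/(3\varepsilon))\ge cn$. Hence the right side of (8) is at most $Cn^{r-2}$. Since $|D|\le3\varepsilon$, this part also contributes at most $C\varepsilon n^{r-2}$ to the inner integral in (7). This proves (6). ∎

### B.4 End of the proof

We claim that there are $C,\alpha$ such that, for all $G\in\mathcal K$ and $\varepsilon\le1/2$, the set

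$$G\big(\{|a|\le R,\ G(a)\le\Delta,\ |\nabla G(a)|\le\varepsilon\}\big)\tag{9}$$

can be covered by $C\,\Gamma_r(\varepsilon)$ intervals of length $\varepsilon^2$.

Fix $G\in\mathcal K$. Its critical points with $|z|\le R$ and $G(z)\le\Delta$ form a compact set. At each of them, Lemma 4 allows us to apply Lemma 5 to $g_z$. Shrink $O_z$ so that its $w$-coordinates lie in the neighborhood $B$ of that lemma, and choose finitely many $O_z$ covering the compact set.

For $\tilde G$ close to $G$ and $\varepsilon$ small, these neighborhoods contain all the points appearing in (9) for $\tilde G$. Otherwise a limit of such points would be an uncovered critical point of $G$. By (4) and Lemma 5, the claim holds on a neighborhood of $G$ for small $\varepsilon$. For the remaining $\varepsilon$ it is trivial, because (9) lies in $[0,\Delta]$. Compactness of $\mathcal K$ proves the claim.

Now consider the iterates. By (2) and Lemma 1(ii), they satisfy $|x^k|\le R$ and $\Psi(x^k)\le\Delta$. Consider those with $\varepsilon\le|\nabla\Psi(x^k)|<2\varepsilon$. By Lemma 3(ii), their values $\Psi(x^k)$ lie within $4\varepsilon^2$ of the set (9), with $\varepsilon$ replaced by $C\varepsilon$. By (2), these values are at least $\varepsilon^2/2$ apart. So there are at most $C\,\Gamma_r(\varepsilon)$ such iterates.

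Sum this bound over the scales $2^j\varepsilon\le1/2$. At most $8\Delta$ steps have length $1/2$ or more. We obtain $N_\varepsilon\le C\,\Gamma_r(\varepsilon)$. ∎

## C Lower bound: proof of Theorem 2

We start from a sphere of minimizers and perturb it so that it contains a long valley. Constants may depend on $d,r,\Delta$, but not on the parameters $n,\eta,\varepsilon$ below.

Fix $\rho^2\in(r,2\Delta)$ and $\tau>0$ with $\rho^2/2+\frac d2\log(1+\tau)<\Delta$. Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^r$, and put

$$\mathcal AY(x)=\int e^{-|x-\rho\theta|^2/2}Y(\theta)\,d\sigma(\theta)\qquad(x\in\mathbb R^r).$$

The function $U_0=\mathcal A1$ is radial, analytic and vanishes at infinity. Its Hessian at $0$ is $(\rho^2/r-1)e^{-\rho^2/2}I\succ0$. It therefore attains its maximum $U_*>e^{-\rho^2/2}$ on a sphere of some radius $\rho_*>0$. By analyticity, there is an integer $j$ such that, near this sphere,

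$$U_*-U_0(x)\ge c\,\big||x|-\rho_*\big|^j.\tag{10}$$

**Step 1 – A long valley.** Let $n$ be large, put $\ell=n^{r-2}$, and let $T_n$ be the Chebyshev polynomial of degree $n$. Define

$$\xi_i=\frac{4\sqrt r\,x_i}{|x|}\quad(i\le r-1),\qquad\zeta_i=\xi_{i+1}-T_n(\xi_i)\quad(i\le r-2),\qquad q=\xi_1-e^{2n}\sum_i\zeta_i^2.$$

On the unit sphere, $q$ is a polynomial of degree at most $2n$, bounded by $C^n$. On the cone

$$\mathcal C=\{x_r>0,\ |\xi_1|\le\tfrac12,\ |\xi_i|\le2\text{ for all }i\},$$

the functions $(|x|,\xi)$ are coordinates, with bounded distortion near $|x|=\rho_*$.

At a point of $\mathcal C$ with $q\ge-1/2$, we have $|\zeta_i|\le e^{-n}$. Recall that $T_n\circ T_m=T_{nm}$, and that $|T_n'|+|T_n''|\le Cn^4$ on $[-1-n^{-2},1+n^{-2}]$. Induction on $i$ gives

$$\xi_i=T_{n^{i-1}}(\xi_1)+O(n^Ce^{-n}).\tag{11}$$

Let $X$ be the vector field on $\mathcal C$ determined by $X|x|=0$, $X\xi_1=1$ and $X\zeta_i=0$. Then $Xq=1$. At the same points,

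$$X\xi_i=\prod_{l<i}T_n'(\xi_l)=T'_{n^{i-1}}(\xi_1)+o(1).$$

Since $|T_m'|\le2m$ on $[-1/2,1/2]$, we obtain $|X|\le C\ell$ at such points near $|x|=\rho_*$.

**Step 2 – The objective.** Consider $Y\mapsto\mathcal AY(\rho_*\,\cdot)$ as an operator on the unit sphere. By the Funk–Hecke formula, it multiplies spherical harmonics of degree $k$ by a fixed positive constant times the modified Bessel value

$$I_{k+r/2-1}(\rho\rho_*)\ge\frac{(\rho\rho_*/2)^{k+r/2-1}}{\Gamma(k+r/2)}.$$

For $k\le2n$ this is at least $n^{-Cn}$. So there is a polynomial $Y$ of degree at most $2n$ such that $W=\mathcal AY$ equals $q$ on $|x|=\rho_*$. The $L^2$ and uniform norms of such polynomials differ by at most a power of $n$. Hence, for a suitable $C_1$,

$$\|Y\|_\infty,\ \|W\|_{C^2},\ \ell\ \le\ M:=n^{C_1n}.$$

Let $0<\eta\le M^{-4j-1}$. Draw $\theta$ with density proportional to $1+\eta Y$ with respect to $\sigma$, and draw an independent standard Gaussian $Z$ in $\mathbb R^d$. Let $p$ be the law of

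$$\sqrt{1+\tau}\,\rho\,\theta+\sqrt\tau\,Z.$$

Take $f$ to be $-\delta$ times the logarithm of its density. This function is smooth and coercive, and it satisfies Assumption 2.1. The Hessian of $f/\delta$ lies between $(\tau^{-1}-\tau^{-2}(1+\tau)\rho^2)I$ and $\tau^{-1}I$. So $f$ is $L$-smooth with $L$ independent of $n$ and $\eta$.

By symmetry, ZOPPA preserves $\mathbb R^r$. For $z\in\mathbb R^r$, with $U=U_0+\eta W$,

$$\Psi(\sqrt{1+\tau}\,z)=\tfrac d2\log(1+\tau)+\log\Big(1+\eta\int Y\,d\sigma\Big)-\log U(z).$$

Write $x^k=\sqrt{1+\tau}\,z^k$. Choose $z^0\in\mathcal C$ with $|z^0|=\rho_*$, $\xi_1=0$ and all $\zeta_i=0$. Then $U(z^0)=U_*$, and the gap is less than $\Delta$ for large $n$.

**Step 3 – The iterates follow the valley.** By (2), $U\ge U_*$ along the polygonal path through the $z^k$. On this path, therefore,

$$0\le U_*-U_0\le\eta W\le\eta M.$$

By (10) and continuity, the path stays within $CM^{-4}$ of the sphere $|z|=\rho_*$. Since $q(z)=W(\rho_*z/|z|)$, we get $|W-q|\le CM^{-3}$ along the path. In particular $q\ge-1/2$ there. By (11), the path can leave $\mathcal C$ only through $|\xi_1|=1/2$.

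While the path is in $\mathcal C$, we have $|XW-Xq|\le C|X|M^{-3}\le CM^{-2}$. Also $XU_0=0$, because $U_0$ is radial. Thus $XU\ge\eta/2$, and every step starting on this part of the path satisfies

$$|x^{k+1}-x^k|=\frac{|\nabla U(z^k)|}{\sqrt{1+\tau}\,U(z^k)}\ge\frac{c\eta}{\ell}.\tag{12}$$

The squared steps are summable, so the path eventually leaves $\mathcal C$. Let $z^K$ be the last iterate before it first does so.

By (2), every step has length at most $C\sqrt{\eta M}=o(1)$. Hence $|\xi_1(z^K)|\ge1/4$. By (11), the coordinate $\xi_{r-1}=T_\ell(\xi_1)+o(1)$ has total variation at least $c\ell$ along the path from $z^0$ to $z^K$. So this part of the path has length at least $c\ell$.

On the other hand, $W(z^K)\le1$, and (2) gives

$$\sum_{k<K}|x^{k+1}-x^k|^2\le2\log\frac{U(z^K)}{U_*}\le C\eta.$$

The Cauchy–Schwarz inequality now yields $K\ge c\ell^2/\eta$.

**Step 4 – Choice of parameters.** Take

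$$n=\Big\lfloor c_2\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big\rfloor,\qquad\eta=C_2\,\ell\,\varepsilon.$$

For $C_2$ large, (12) shows that the first $K$ steps have length at least $\varepsilon$. We have $M\le\varepsilon^{-C_1c_2}$, so the requirement $\eta\le M^{-4j-1}$ holds when $c_2$ and $\varepsilon$ are small. Finally,

$$K\ge\frac{c\,\ell}\varepsilon=\frac{c\,n^{r-2}}\varepsilon,$$

which is the claimed bound. ∎
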